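\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Dab}{\mathcal D_{a,b}}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\fOG}{\hat f^{\,\mathrm{OG}}}
\newcommand{\fEA}{\hat f^{\,\mathrm{EA}}}
\newcommand{\One}[1]{\mathbf 1\{#1\}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\hspace{0.5em}}

\title{Short proofs of the risk and regret bounds\\
for online monotone density estimation}
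\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two main guarantees of Hore, Wang and Ramdas for online
monotone density estimation: an $O(n^{1/3})$ bound on the excess KL-risk of
the online Grenander and expert aggregation algorithms, and an
$O(\sqrt{n\log n})$ pathwise regret bound for the latter. We give short,
self-contained proofs of both. The risk bound is proved with a single
partition into equal blocks and Doob's inequality. It needs no chaining, no
entropy estimate as input, and no formula for the maximum likelihood
estimator. The regret bound is proved by rounding the comparator so that it
is dominated, up to a factor close to one, by an expert. This also removes
the spacing and boundary conditions on the data, except when the class
contains only the uniform distribution.
\end{abstract}

\section{Introduction}

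This paper concerns the sequential estimation of a monotone density, as
formulated by \citet{HWR}. Fix $0<a<b<\infty$, put $V:=\log(b/a)$, and let
\[
\Dab:=\Bigl\{f:[0,1]\to[a,b]\ :\ f\text{ is non-increasing},\
\int_0^1 f(x)\dd x=1\Bigr\}.
\]
We assume $a\le1\le b$, since otherwise the class is empty. Observations
$X_1,X_2,\ldots\in[0,1]$ arrive one at a time. An \emph{algorithm} is a
sequence of densities $\hat f=(\hat f_t)_{t\ge1}$ in which $\hat f_t$ is
chosen measurably from $X_1,\ldots,X_{t-1}$.

\subsection{Risk and regret}

The loss of an algorithm after $n$ rounds is
$\Lcal(\hat f,n):=-\sum_{t=1}^n\log\hat f_t(X_t)$. A fixed density is treated
as a constant algorithm.

\paragraph{Stochastic setting.}
If the observations are iid from a law $\bQ$ with density $q\in\Dab$, the
\emph{excess KL-risk} is
\begin{equation}\label{eq:risk}
\Risk_\bQ(\hat f;n):=\E_\bQ\bigl[\Lcal(\hat f,n)-\Lcal(q,n)\bigr]
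=\sum_{t=1}^n\E_\bQ\bigl[\KL(q\|\hat f_t)\bigr],
\end{equation}
where the equality follows by conditioning on the past in each round.

\paragraph{Adversarial setting.}
For an arbitrary sequence of observations, the \emph{regret} is
\[
\Regret(\hat f;n,a,b):=\sup_{f\in\Dab}\bigl\{\Lcal(\hat f,n)-\Lcal(f,n)\bigr\}.
\]

\subsection{Earlier proofs and related techniques}

\citet[Theorem~2.2]{HWR} bound the risk of two algorithms by $O(n^{1/3})$.
Their proof follows the empirical process approach to maximum likelihood
\citep{vdG} and imports two substantial theorems: the likelihood ratio
inequality of \citet{WS}, which rests on chaining, and the $O(1/\varepsilon)$
entropy bound for monotone functions \citep[see][]{GW}. Their regret bound
\citep[Theorem~2.3]{HWR} is proved by showing that the best density in
hindsight is a histogram, compressing it until its heights are well
separated, and rounding it to a grid. Conditions on the data control the
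effect of the rounding.

Entropy-free arguments are known in neighbouring problems. \citet{Birge}
uses partitions to bound the $L_1$ risk of the unconstrained estimator of
\citet{Grenander}, working with its description by the least concave
majorant. That $L_1$ bound does not imply the KL rate needed here. In
isotonic regression, \citet{Zhang} and \citet{CGS} combine the min--max
formula for the estimator with martingale maximal inequalities. We borrow
the use of blocks and of Doob's inequality from this line of work, but use
no representation of the estimator.

Two further ideas are borrowed. \citet[Section~4]{BK}, building on
\citet{YB}, read Fano's inequality backwards in the Gaussian location model
and bound metric entropy by the risks of a batch and an online estimator.
Step~5 of Section~\ref{sec:riskproof} is their argument, applied to
densities. Rounding a monotone function to a staircase is the usual way to
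bracket it, and \citet{KKM} run exponential weights over such staircases in
online isotonic regression.

\subsection{Our contributions}

The algorithms and the rates are due to \citet{HWR}. We simplify the proofs,
keeping the full strength of both theorems.

\paragraph{Risk bounds.}
\begin{itemize}
\item The range of a monotone estimate on a block is controlled by its errors
on the two adjacent blocks. This observation (Lemma~\ref{lem:block}) bounds
the KL loss of the maximum likelihood estimator in terms of its own square
root, and gives the rate $n^{-2/3}$ from one partition, with no logarithmic
factor.
\item The bound for expert aggregation is then deduced from the bound for the
online Grenander algorithm. Neither imported theorem is needed.
\end{itemize}

\paragraph{Regret bound.}
\begin{itemize}
\item We approximate the comparator from one side, at every point of $[0,1]$,
so the positions of the observations play no role.
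\item We normalize the approximation by raising its lowest values to a common
level. This preserves monotonicity, so neither the histogram form of the
comparator nor the separation of its heights is needed.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:main} recalls the algorithms, states the bounds and proves
them. Section~\ref{sec:discussion} records two by-products. Three standard
facts are proved in Appendix~\ref{app:support}.

\section{Online monotone density estimation}\label{sec:main}

We first recall the two algorithms of \citet{HWR}, dropping $a$ and $b$ from
their notation.

\paragraph{Online Grenander algorithm.}
The \emph{constrained Grenander estimator} $\tilde f_n$ is any measurably
chosen maximizer of $\sum_{i=1}^n\log f(X_i)$ over $f\in\Dab$. The online
Grenander (OG) algorithm plays $\fOG_1\equiv1$ and $\fOG_t=\tilde f_{t-1}$
for $t\ge2$.

\paragraph{Expert aggregation algorithm.}
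Given a finite set of experts $\Ecal\subseteq\Dab$, the expert aggregation
(EA) algorithm plays
\begin{equation}\label{eq:EA}
\fEA_t(x)=\frac{\sum_{g\in\Ecal}g(x)\prod_{i<t}g(X_i)}
{\sum_{g\in\Ecal}\prod_{i<t}g(X_i)}.
\end{equation}

\subsection{Risk bounds for the two algorithms}

Here the observations are iid from $\bQ$, with density $q\in\Dab$. The next
two statements are Lemma~2.1 and Theorem~2.2 of \citet{HWR}, with explicit
constants. Put $\kappa:=16V+768\,b^2/a$.

\begin{lemma}\label{lem:mle}
For every $n\ge1$, we have $\E_\bQ[\KL(q\|\tilde f_n)]\le\kappa\,n^{-2/3}$.
\end{lemma}

\begin{theorem}[Risk of OG and EA]\label{thm:risk}
Let $n\ge1$. For every $q\in\Dab$,
\[
\Risk_\bQ(\fOG;n)\le4\kappa\,n^{1/3}.
\]
Moreover, there is a finite set $\Ecal\subseteq\Dab$, depending only on
$n,a,b$, whose EA algorithm satisfies, for every $q\in\Dab$,
\[
\Risk_\bQ(\fEA;n)\le\bigl(8\kappa(1+b/a)+\log4\bigr)\,n^{1/3}.
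\]
\end{theorem}

\subsection{Regret bound for the EA algorithm}

We use the same experts as \citet{HWR}. For $\beta>0$, let
$\Delta:=n^{-(\beta+1)}$, let $\mathcal B_n$ be the set of multiples of
$\Delta$ in $[0,1]$, and let $\Lambda_n:=\log a+V\mathcal B_n$. The class
$\Ecal_{k,n,\beta}$ consists of the histograms $g\in\Dab$, with bins
$[0,t_1),\ldots,[t_{r-1},1]$ and heights $\theta_1\ge\cdots\ge\theta_r$, for
which
\[
r\le k,\qquad t_1,\ldots,t_{r-1}\in\mathcal B_n,\qquad
\log\theta_1,\ldots,\log\theta_{r-1}\in\Lambda_n.
\]
The last height need not lie on the grid; it is determined by $\int g=1$.

\begin{theorem}[Regret of EA]\label{thm:regret}
Let $\beta>0$, $n\ge2$ and $k=\lfloor(n/\log n)^{1/2}\rfloor$. Let the
observations be any points of $[0,1]$; if $a=1$, assume that at most one of
them is $0$. Then the EA algorithm with experts $\Ecal_{k,n,\beta}$ satisfies
\[
\Regret(\fEA;n,a,b)\le\Gamma(a,b,\beta)\sqrt{n\log n},
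\]
where $\Gamma(a,b,\beta)=2\beta+4+3V+\frac{b-a}{1-a}$ for $a<1$, and
$\Gamma(1,b,\beta)=V$.
\end{theorem}

Theorem~2.3 of \citet{HWR} gives this rate for observations that are at least
$n^{-\beta}$ apart and at most $1-n^{-\gamma}$, where
$0<\gamma<\beta-\frac12$. Such observations are distinct, so
Theorem~\ref{thm:regret} contains their result. In both statements, $n\ge2$
is needed for $k$ to be defined.

\subsection{Proof of the risk bounds (Lemma~\ref{lem:mle} and
Theorem~\ref{thm:risk})}\label{sec:riskproof}

Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and
$\rho(f,g):=\|\log f-\log g\|$. Taylor's formula (Lemma~\ref{lem:taylor})
gives
\begin{equation}\label{eq:equiv}
\frac a2\,\rho(q,f)^2\le\KL(q\|f)\le\frac b2\,\rho(q,f)^2,
\qquad q,f\in\Dab.
\end{equation}
Let $\bQ_n$ be the empirical law of $X_1,\ldots,X_n$ and
$\nu:=\bQ_n-\bQ$. Almost surely, $\nu$ has no mass at $0$. Put
$m:=\lceil2bn^{1/3}\rceil$ and $\delta:=1/m$, and cut $(0,1]$ into $m$ blocks
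of length $\delta$. For $x$ in the block $I=(l,l+\delta]$, define
\[
M(x):=\sup_{s\in I}\bigl|\nu\bigl((l,s]\bigr)\bigr|.
\]
Since $\bQ(I)\le b/m\le\frac12$, Doob's inequality (Lemma~\ref{lem:doob})
gives
\begin{equation}\label{eq:M}
\E_\bQ\bigl[M(x)^2\bigr]\le\frac{8b}{mn},\qquad x\in(0,1].
\end{equation}

\step{Step 1: controlling each block by its neighbours.}
Extend every density in $\Dab$ to the real line by the value $b$ on
$(-\infty,0)$ and the value $a$ on $(1,\infty)$. Put $v:=\log q$ and
$\omega(x):=v(x-\delta)-v(x+\delta)\ge0$. The function $\omega$ is not
random, and
\begin{equation}\label{eq:omega}
\int_0^1\omega=\int_{-\delta}^{\delta}v-\int_{1-\delta}^{1+\delta}v
\le\frac{2V}{m}.
\end{equation}

\begin{lemma}\label{lem:block}
Almost surely, for all $f\in\Dab$,
\[
\int\log\frac fq\dd\nu\ \le\ 2m\int_0^1M\omega\ +\ 4m\,\|M\|\,\rho(q,f).
\]
\end{lemma}

\begin{proof}
Put $u:=\log f$ and $h:=u-v$, so that $h$ vanishes outside $[0,1]$. Fix a
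block $I$ and a point $x\in I$. As $I\subseteq[x-\delta,x+\delta]$,
monotonicity places all values of $u$ and $v$ on $I$ between
\[
c_-:=v(x+\delta)-|h(x+\delta)|\qquad\text{and}\qquad
c_+:=v(x-\delta)+|h(x-\delta)|.
\]
Hence $h=\int_{c_-}^{c_+}(\One{u>t}-\One{v>t})\dd t$ on $I$. The sets
$I\cap\{u>t\}$ and $I\cap\{v>t\}$ are initial segments of $I$, so their
$\nu$-measures are at most $M(x)$ in absolute value (for a segment open on
the right, take a limit). By Fubini's theorem,
\[
\int_Ih\dd\nu\le2M(x)(c_+-c_-)
=2M(x)\bigl(\omega(x)+|h(x-\delta)|+|h(x+\delta)|\bigr).
\]
Average over $x\in I$ and sum over the blocks to get
\[
\int h\dd\nu\le2m\int_0^1M(x)
\bigl(\omega(x)+|h(x-\delta)|+|h(x+\delta)|\bigr)\dd x.
\]
Both translates of $h$ have norm at most $\|h\|=\rho(q,f)$, and the
Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\step{Step 2: the constrained Grenander estimator.}
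Let $K:=\KL(q\|\tilde f_n)$. The likelihood of $\tilde f_n$ is at least that
of $q$, which says exactly that $K\le\int\log(\tilde f_n/q)\dd\nu$. By
Lemma~\ref{lem:block}, \eqref{eq:equiv} and $yz\le(y^2+z^2)/2$,
\[
K\le2m\int_0^1M\omega+4m\|M\|\sqrt{\frac{2K}{a}}
\le2m\int_0^1M\omega+\frac{16m^2}{a}\|M\|^2+\frac K2.
\]
Subtract $K/2$, which is finite, and take expectations using \eqref{eq:M} and
\eqref{eq:omega}:
\[
\E_\bQ[K]\le8V\sqrt{\frac{8b}{mn}}+\frac{256\,bm}{an}
\le\Bigl(16V+\frac{768\,b^2}{a}\Bigr)n^{-2/3}.
\]
The last inequality uses $2bn^{1/3}\le m\le3bn^{1/3}$. This proves
Lemma~\ref{lem:mle}.

\step{Step 3: the OG algorithm.}
The first round contributes $\KL(q\|1)\le\log b\le\kappa$ to \eqref{eq:risk}.
Therefore
\begin{equation}\label{eq:OG}
\Risk_\bQ(\fOG;n)\le\kappa+\kappa\sum_{s=1}^{n-1}s^{-2/3}\le4\kappa\,n^{1/3}.
\end{equation}

\step{Step 4: separated densities can be told apart.}
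Put $\varepsilon^2:=16\kappa\,n^{-2/3}/a$. Call a finite nonempty set
$\Ecal\subseteq\Dab$ \emph{separated} if its elements are at pairwise
$\rho$-distance at least $\varepsilon$. For such a set, the events
\[
A_g:=\{\rho(g,\tilde f_n)<\varepsilon/2\}\subseteq[0,1]^n,\qquad g\in\Ecal,
\]
are disjoint. Let $P_g$ be the law of $n$ independent draws from $g$. By
Lemma~\ref{lem:mle} and \eqref{eq:equiv}, the $P_g$-mean of
$\rho(g,\tilde f_n)^2$ is at most $\varepsilon^2/8$. Markov's inequality then
gives $P_g(A_g)\ge\frac12$.

\step{Step 5: the EA algorithm.}
Let $R$ be the probability measure on $[0,1]^n$ with density
$\prod_{t=1}^n\fOG_t(x_t)$. Then $\KL(P_g\|R)$ is the risk of OG when the
true density is $g$. By disjointness, some $g\in\Ecal$ has
$R(A_g)\le1/|\Ecal|$. Write $p:=P_g(A_g)\ge\frac12$ for this $g$. By
\eqref{eq:OG} and Jensen's inequality on $A_g$ and on its complement,
\[
4\kappa\,n^{1/3}\ge\KL(P_g\|R)
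\ge p\log\frac{p}{R(A_g)}+(1-p)\log\frac{1-p}{R(A_g^c)}
\ge\frac12\log|\Ecal|-\log2.
\]
Thus every separated set has $\log|\Ecal|\le8\kappa n^{1/3}+\log4$.

Take as experts a separated set $\Ecal$ of the largest possible size. By
maximality, each $q\in\Dab$ has some $g\in\Ecal$ with
$\rho(q,g)<\varepsilon$. The mixture bound (Lemma~\ref{lem:mix}) and
\eqref{eq:equiv} give
\[
\Risk_\bQ(\fEA;n)\le n\,\KL(q\|g)+\log|\Ecal|
\le\frac{8\kappa b}{a}\,n^{1/3}+8\kappa\,n^{1/3}+\log4.
\]
Theorem~\ref{thm:risk} follows.\qed

\subsection{Proof of the regret bound (Theorem~\ref{thm:regret})}
\label{sec:regretproof}

If $a=1$, every $f\in\Dab$ equals $1$ on $(0,1]$, and the only expert is the
constant $1$. The regret is then $V$ times the number of observations equal
to $0$, so it is at most $V\le V\sqrt{n\log n}$.

Now let $a<1$ and put $\eta:=(b-a)\Delta/(1-a)$. Given any $f\in\Dab$, we
construct $g\in\Ecal_{k,n,\beta}$ such that
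\begin{equation}\label{eq:dominate}
\log f(x)-\log g(x)\le\frac Vk+V\Delta+\eta
\qquad\text{for every }x\in[0,1].
\end{equation}

\step{Step 1: moving the breakpoints to the grid.}
Let $f_1(x)$ be the value of $f$ at the largest point of
$\mathcal B_n\setminus\{1\}$ not exceeding $x$. Then $f\le f_1\le b$, and
$f_1(x)\le f(x-\Delta)$ for $x\ge\Delta$. Hence
\[
\int_0^1(f_1-a)\le(b-a)\Delta+(1-a)=(1+\eta)(1-a).
\]
It follows that $f_2:=a+(f_1-a)/(1+\eta)$ has integral at most $1$. It is a
non-increasing histogram with breakpoints in $\mathcal B_n$ and values in
$[a,b]$, and $f_2\ge f/(1+\eta)\ge e^{-\eta}f$.

\step{Step 2: moving the heights to the grid.}
Let $w$ be the multiple of $\Delta$ in $(1/k,\,1/k+\Delta]$. Obtain $f_3$ by
rounding each value of $f_2$ down to a number $ae^{Vjw}$ with
$j\in\{0,1,\ldots\}$. Since $f_2\le b$, only indices with $jw\le1$ occur, and
these satisfy $j<k$ and $jw\in\mathcal B_n$. So $f_3$ is a non-increasing
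histogram with at most $k$ bins, breakpoints in $\mathcal B_n$ and log-heights
in $\Lambda_n$. Also, $e^{-Vw}f_2\le f_3\le f_2$.

\step{Step 3: normalizing by raising the floor.}
The continuous function $c\mapsto\int_0^1\max(f_3,c)$ is at most $1$ at $c=a$
and at least $1$ at $c=1$. Choose $c\in[a,1]$ where it equals $1$, and set
$g:=\max(f_3,c)\in\Dab$. This merges the bins of height at most $c$, if there
are any, into one last bin and leaves the others unchanged. Thus
$g\in\Ecal_{k,n,\beta}$. Since $g\ge f_3\ge e^{-Vw-\eta}f$, we have
\eqref{eq:dominate}.

\step{Step 4: counting and aggregating the experts.}
An expert is determined by a list of at most $k-1$ pairs $(t_j,\theta_j)$,
and $2\le|\Lambda_n|=|\mathcal B_n|\le n^{\beta+2}$. Hence
$|\Ecal_{k,n,\beta}|\le\sum_{i<k}|\mathcal B_n|^{2i}\le n^{2k(\beta+2)}$.
Sum \eqref{eq:dominate} over the observations and apply Lemma~\ref{lem:mix}.
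As $f$ was arbitrary,
\[
\Regret(\fEA;n,a,b)\le2k(\beta+2)\log n+\frac{nV}{k}
+n^{-\beta}\Bigl(V+\frac{b-a}{1-a}\Bigr).
\]
The theorem follows from $\frac12\sqrt{n/\log n}\le k\le\sqrt{n/\log n}$ and
$n^{-\beta}\le1\le\sqrt{n\log n}$.\qed

\section{Discussion}\label{sec:discussion}

We have reproved the risk and regret theorems of \citet{HWR} by elementary
means, without trying to optimize the constants. As in their proof, the
experts in Theorem~\ref{thm:risk} form a net whose existence is shown
without an explicit construction.

The proofs have two by-products. First, Lemma~\ref{lem:mle} holds for every
$\Dab$-valued estimator whose likelihood is at least that of $q$. In
particular, it covers maximum likelihood over any subclass of $\Dab$ that
contains $q$, convex or not.

Second, for $a<1$ a smaller set of experts removes the logarithm from the
regret. Steps~1--3 of Section~\ref{sec:regretproof} are valid for any mesh
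$\Delta\in(0,1]$. With $\Delta=1/k$, the function $f_3$ is a non-increasing
sequence of $k$ values taken from at most $k$ levels, and it determines $g$.
So at most $\binom{2k-1}{k}\le4^k$ densities $g$ arise. On every sequence, the
EA algorithm over these densities has regret at most
$k\log4+\frac nk\bigl(2V+\frac{b-a}{1-a}\bigr)$, which is $O(\sqrt n)$ for
$k=\lceil\sqrt n\rceil$.

\appendix
\section{Supporting lemmas}\label{app:support}

The three facts below are standard. See \citet{SW} for the martingale in the
second and \citet[Chapter~9]{CBL} for the third.

\begin{lemma}\label{lem:taylor}
For $q,f\in\Dab$ and $h=\log(f/q)$, we have
$\frac a2\|h\|^2\le\KL(q\|f)\le\frac b2\|h\|^2$.
\end{lemma}

\begin{proof}
Since $\int qe^h=\int q=1$, we have $\KL(q\|f)=\int q\,(e^h-1-h)$. By
Taylor's formula, the integrand at each point equals $\frac12qe^\xi h^2$ for
some $\xi$ between $0$ and $h$. The number $qe^\xi$ lies between $q$ and $f$,
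hence in $[a,b]$.
\end{proof}

\begin{lemma}\label{lem:doob}
Let $\bQ_n$ be the empirical law of $n$ independent draws from $\bQ$, and let
$I=(l,l']$ have $\bQ(I)\le\frac12$. Then
\[
\E_\bQ\Bigl[\sup_{s\in I}\bigl|(\bQ_n-\bQ)\bigl((l,s]\bigr)\bigr|^2\Bigr]
\le\frac{8\,\bQ(I)}{n}.
\]
\end{lemma}

\begin{proof}
Put $p_s:=\bQ((l,s])$ for $s\in[l,l']$. For $s<s'$, the conditional
probability of $X_i\notin(l,s']$ given $X_i\notin(l,s]$ is
$(1-p_{s'})/(1-p_s)$. So the processes $\One{X_i\notin(l,s]}/(1-p_s)$,
$1\le i\le n$, are independent right-continuous martingales in $s$, with mean
$1$ and variance $p_s/(1-p_s)\le2\bQ(I)$. One minus their average is the
centred martingale
\[
Y_s=\frac{(\bQ_n-\bQ)((l,s])}{1-p_s}.
\]
Doob's $L_2$ inequality gives
$\E[\sup_sY_s^2]\le4\E[Y_{l'}^2]\le8\bQ(I)/n$, and $1-p_s\le1$.
\end{proof}

\begin{lemma}\label{lem:mix}
For every sequence of observations and every $g\in\Ecal$, we have
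$\Lcal(\fEA,n)\le\Lcal(g,n)+\log|\Ecal|$.
\end{lemma}

\begin{proof}
The product of the ratios in \eqref{eq:EA} telescopes:
\[
\prod_{t=1}^n\fEA_t(X_t)=\frac1{|\Ecal|}\sum_{g'\in\Ecal}\prod_{t=1}^ng'(X_t)
\ge\frac1{|\Ecal|}\prod_{t=1}^ng(X_t).\qedhere
\]
\end{proof}

\end{document}
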